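\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}

\title{Cross-Rotting Bandits: Square-Root Regret for Substitutes\\ and the Boundary of Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Rotting Bandits, an arm's expected reward decays with its own pulls only. In the applications behind the model, using one arm wears out others as well. We study \textit{Cross-Rotting Bandits}, where each expected reward is an unknown non-increasing function of the entire vector of pull counts, and regret is measured against the best sequence of pulls. Our main result is that policy regret $\tilde O(K^{3/2}\sqrt T)$ is achievable whenever the $K$ arms are gross substitutes. This includes fatigue at every level of an unknown taxonomy, with arbitrary decay curves. The dependence on the horizon $T$ is optimal up to logarithmic factors, while existing methods give $T^{2/3}$. We also determine exactly which smooth interactions can be learned when the individual decay curves and the horizon are unknown: those that are symmetric and satisfy the maximum principle of potential theory. Every other smooth interaction forces linear regret.
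\end{abstract}

\section{Introduction}
The Multi-Armed Bandit (MAB) problem is the basic model of learning while acting. Its classical form assumes that acting leaves the arms unchanged. \citet{levine} dropped this assumption and introduced \textit{Rotting Bandits}, in which an arm's expected reward decreases with the number of times it was pulled. They proved a policy regret bound of $\tilde O(K^{1/3}T^{2/3})$, which \citet{fewa} improved to the near-optimal $\tilde O(\sqrt{KT})$.

These results require that pulling one arm has no effect on the others. The following two scenarios show why this is restrictive.
\begin{itemize}
\item A user who is shown an ad tires of that ad, but also of its brand, of its product category, and of advertising in general. The advertiser does not know which ads the user perceives as similar.
\item A user of a recommender system has several needs, and an item can serve some of them. Once a need is met, every item that could have served it loses value.
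\end{itemize}
We call this setting \textit{Cross-Rotting Bandits}. Its general form is known to have linear regret \citep{rawucb,genalti}. This leaves two questions: which interactions can be learned, and does learning them cost more than $\sqrt T$?

The second question has a concrete source. When arms rot independently, observations of an idle arm stay accurate. Under cross-rotting they go stale, so along the agent's trajectory the problem looks like a restless rotting bandit, where tracking the best arm costs $T^{2/3}$ \citep{rawucb}. We show that tracking is unnecessary. A pull that was wrong when it was made is harmless if the optimal policy would have made it later. It suffices to verify this after the fact, against one rival at a time.

Our contributions are as follows:
\begin{itemize}
\item A deterministic algorithm with regret $\tilde O(K^{3/2}\sqrt T)$ for all gross substitutes instances (Theorem~\ref{thm:main}). It needs no smoothness and no knowledge of which arms interact.
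\item A necessary and sufficient condition for a smooth interaction to admit sublinear regret with an unknown horizon (Theorem~\ref{thm:frontier}). When it holds, the regret is of square-root order if the interaction is known, and sublinear if it is not.
\end{itemize}

Section~\ref{sec:model} gives the model. Section~\ref{sec:np} treats substitutes, and Section~\ref{sec:smooth} treats smooth interactions. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:disc} states what remains open. All proofs are in the appendices.

\section{Model and Preliminaries}\label{sec:model}
There are $K\ge2$ arms. We write $\N=\{0,1,\dots\}$, $e_i$ for the $i$th unit vector, and $|x|=\sum_ix_i$. At time step $t$ the agent pulls an arm $i(t)\in[K]$. The \textit{state} $x(t)\in\N^K$ counts the pulls of each arm in the first $t$ steps. The reward is
\[
r_t=\mu_{i(t)}\big(x(t-1)\big)+\xi_t ,
\]
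where $\E[e^{\theta\xi_t}\mid\text{past},\,i(t)]\le e^{\theta^2/2}$ for all real $\theta$. The expected total reward and the policy regret of a policy $\pi$ are
\[
J(T;\pi)=\E\sum_{t=1}^T\mu_{i(t)}\big(x(t-1)\big),\qquad
\Reg(T;\pi)=\max_{\tilde\pi}J(T;\tilde\pi)-J(T;\pi),
\]
where the maximum is over all sequences of pulls. The \textit{gap} of arm $i$ at state $x$ is $\Delta_i(x)=\max_j\mu_j(x)-\mu_i(x)$.

The next two assumptions are in force until the end of Section~\ref{sec:np}.

\begin{assumption}\label{as:rot}
\textbf{(Cross-Rotting)} Each $\mu_i:\N^K\to[0,1]$ is non-increasing in every coordinate.
\end{assumption}

\begin{assumption}\label{as:gs}
\textbf{(Substitutes)} There is a function $F$ with $F(0)=0$ and $\mu_i(x)=F(x+e_i)-F(x)$. Moreover, whenever $|x|\le|y|$ and $x_i>y_i$, there is an arm $j$ with $x_j<y_j$ and
\begin{equation}\label{eq:ex}
F(x)+F(y)\le F(x-e_i+e_j)+F(y+e_i-e_j).
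\end{equation}
\end{assumption}

The first part says that the total reward does not depend on the order of the pulls. The exchange property~\eqref{eq:ex} holds for every M$^\natural$-concave function (\citealp[Theorem~4.2]{ms}; see also \citealp[Proposition~2.1]{oki}). These functions are the multi-unit form of gross substitutes valuations \citep{kc,fy}. Both scenarios of the introduction are covered.

\begin{example}\label{ex:tax}
\textbf{(Taxonomies)} Let $\mathcal S$ be a family of sets of arms, any two of which are nested or disjoint. Give each $S\in\mathcal S$ a non-increasing curve $\phi_S$, and let
\[
\mu_i(x)=\sum_{S\in\mathcal S:\,i\in S}\phi_S\Big(\sum_{k\in S}x_k\Big).
\]
Then $F$ is M$^\natural$-concave \citep[Section~6.3]{murota}. Rotting Bandits are the case in which all the sets are singletons.
\end{example}

\begin{example}
\textbf{(Needs)} Arm $i$ serves need $s$ with value $w_{is}\in[0,1]$, and $F(x)$ is the value of the best matching between the pulls in $x$ and the needs. Then $F$ is M$^\natural$-concave \citep[Theorem~9.27]{murota}. Here the set of arms that compete with a given arm changes with the state.
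\end{example}

\subsection{Optimal Policy}
We charge each pull its gap at the most favorable state that is still reachable, whether or not the agent ever visits that state. For a sequence of $T$ pulls, define the \textit{hindsight gap}
\[
\ell_t=\min\big\{\Delta_{i(t)}(b):\ b\in\N^K,\ b\ge x(t-1),\ |b|<T\big\}.
\]

\begin{lemma}\label{lem:hind}
Every sequence of $T$ pulls satisfies $\max_{|y|=T}F(y)-F(x(T))\le\sum_{t=1}^T\ell_t$. In particular, the greedy policy is optimal at every horizon.\\
\textbf{Proof:} See Appendix~\ref{app:opt}.
\end{lemma}

The choice $b=x(t-1)$ gives the robustness bound of \citet{oki} for the greedy algorithm, and we use their induction. The freedom to choose $b$ is what will take us below $T^{2/3}$. The next lemma lets us bound gaps at states that are never visited.

\begin{lemma}\label{lem:comp}
Let $b,x\in\N^K$ satisfy $|b|\le|x|$ and $b_k\ge x_k$ for all $k\ne i$. Then for every arm $j$,
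\[
\mu_j(b)-\mu_i(b)\le\mu_j(x)-\mu_i(x).
\]
\textbf{Proof:} See Appendix~\ref{app:opt}.
\end{lemma}

\section{Non-Parametric Case}\label{sec:np}
Here the agent knows only that Assumptions~\ref{as:rot} and~\ref{as:gs} hold. Sliding-window methods do not suffice. In Appendix~\ref{app:raw} we show that RAW-UCB \citep{rawucb}, which is near-optimal for Rotting Bandits, has regret $\tilde\Omega(T^{2/3})$ on a two-armed instance of Example~\ref{ex:tax}.

Our approach rests on the following consequence of the two lemmas. Suppose that during a block of $W$ steps, each rival of arm $i$ is at some moment less than $a$ above it. The moments may differ between rivals, so $i$ need never be close to the best arm. Take the state at the end of the block and remove $W$ pulls of $i$. By Lemma~\ref{lem:comp}, all the comparisons hold at this one state simultaneously. By Lemma~\ref{lem:hind}, every pull of $i$ made since time zero, except the last $W$, then costs at most $a$.

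\medskip\noindent\underline{\textbf{Known Horizon}}\\
The Challenge Walk (\textbf{CW}) collects such comparisons at all scales. Let
\[
L=9\ln(2KT),\qquad w=\big\lceil\sqrt{KTL}\,\big\rceil,\qquad
\A=\{2^{-s}:\ s=1,2,\dots,\ 2^{-s}\ge w/T\}.
\]
For each $a\in\A$, split the $T$ time steps into consecutive \textit{blocks} of length $W_a=w/a$; the last block may be shorter. A \textit{challenge} $c=(i,j,a,I)$ consists of an arm $i$, a challenger $j\ne i$, a size $a\in\A$, and a block $I$ for that size. It stands for the claim that $j$ beats $i$ by at least $a$ throughout $I$. It has a score $Z_c$ that measures the evidence against this claim, and it is \textit{open} while $Z_c\le L/a$.

After pulling an arm, CW moves to the challenger named in the largest open challenge against that arm. The two consecutive rewards then test the challenge. Algorithm~\ref{alg:cw} gives the details.

\begin{algorithm}[h]
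\caption{CW}\label{alg:cw}
\begin{algorithmic}
\STATE \textbf{Input}: $K,T$
\STATE \textbf{Initialize}: $Z_c\leftarrow0$ for all challenges $c$; $i(1)\leftarrow1$
\FOR{$t=1,\dots,T$}
\STATE \textbf{Select}: let $c_t$ be a largest open challenge $(i(t),j,a,I)$ with $t\in I$, if there is one
\STATE \textbf{Pull}: pull $i(t)$ and receive $r_t$
\STATE \textbf{Update}: if $c_{t-1}$ exists and has size $a$, add $r_{t-1}-r_t+a/2$ to its score
\STATE \textbf{Move}: $i(t+1)\leftarrow$ the challenger in $c_t$ if $c_t$ exists, and $i(t+1)\leftarrow i(t)$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

The reward differences telescope along the walk. So however the arms change, following a challenge of size $a$ adds $a/2$ to the total score in an amortized sense. The total score is limited by the closing thresholds, and this limits the cost of exploration.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:rot} and~\ref{as:gs} hold, and run CW with input $T\ge2$. Then for every $T'\le T$,
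\[
\Reg(T';\pi^{\mathrm{CW}})\le64\,K^{3/2}\sqrt{T\ln(2KT)}\,\log_2T .
\]
\textbf{Proof:} See Appendix~\ref{app:main}.
\end{theorem}

Stationary bandits satisfy both assumptions and have minimax regret $\Omega(\sqrt{KT})$ for $T\ge K$ \citep{exp3}. The dependence on $T$ is therefore optimal up to logarithmic factors.

\medskip\noindent\underline{\textbf{Unknown Horizon}}\\
Let wCW run fresh copies of CW with inputs $2,4,8,\dots$, one after another.

\begin{corollary}\label{cor:any}
Suppose Assumptions~\ref{as:rot} and~\ref{as:gs} hold. For every $T\ge1$,
\[
\Reg(T;\pi^{\mathrm{wCW}})\le310\,K^{3/2}\sqrt{T\ln(4KT)}\,\log_2(2T).
\]
\textbf{Proof:} See Appendix~\ref{app:any}.
\end{corollary}

\section{Smooth Case}\label{sec:smooth}
We now ask which interactions can be learned at all. We replace Assumptions~\ref{as:rot} and~\ref{as:gs} by a model in which a fixed smooth interaction, unfolding over $n$ pulls, is added to an arbitrary Rotting Bandit. Let $\Sigma=\{u\in\mathbb R^K:u\ge0,\ |u|\le1\}$.

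\begin{assumption}\label{as:smooth}
\textbf{(Smooth Interaction)} For $|x|\le n$,
\[
\mu_i(x)=f_i(x_i)+g_i(x/n).
\]
The \textit{individual curves} $f_i:\N\to[0,9]$ are non-increasing. The \textit{interaction} $g:\Sigma\to[0,1]^K$ is continuously differentiable, with $-1\le\partial_jg_i\le0$ for all $i,j$.
\end{assumption}

Any non-increasing $C^1$ interaction meets these bounds after a common shift and rescaling. The range $[0,9]$ allows the individual curves to outweigh the interaction. We call $g$ \textit{learnable} if there are policies $\pi_n$, which may depend on $g$ and $n$ but not on $f$ or the horizon, with $\max_{T\le n}\Reg(T;\pi_n)=o(n)$ uniformly over $f$ and the noise.

\begin{definition}
The interaction $g$ is \textbf{symmetric} if $\partial_jg_i=\partial_ig_j$ for all $i,j$. It satisfies the \textbf{maximum principle} if for all distinct $u\le v$ in $\Sigma$, the largest drop $\max_k\big(g_k(u)-g_k(v)\big)$ is attained by some $k$ with $v_k>u_k$.
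\end{definition}

In words, whichever mixture of arms is played, no idle arm rots more than all of the played ones. For $g(u)=\mathbf 1-Hu$ this is the maximum principle of \citet{frostman} for the kernel $H$: a potential attains its maximum on the support of its measure.

When $g$ is known we use Residual UCB (\textbf{RUCB}), which applies the window index of \citet{rawucb} to the \textit{residuals} $r_t-g_{i(t)}(x(t-1)/n)$. Let $L_n=\ln(2Kn^3)$, and let $\bar\rho_k(l,l')$ be the average residual of pulls number $l+1,\dots,l'$ of arm $k$. Define
\[
U_k(m)=\min\Big\{9,\ \min_{0\le l<l'\le m}\Big[\bar\rho_k(l,l')+\sqrt{2L_n/(l'-l)}\Big]\Big\}.
\]
At state $x$, RUCB pulls an arm maximizing $U_k(x_k)+g_k(x/n)$.

When $g$ is unknown we use the SWA algorithm of \citet{levine}. It pulls every arm $M$ times, and from then on pulls an arm whose last $M$ rewards have the highest average.

\begin{theorem}\label{thm:frontier}
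Under Assumption~\ref{as:smooth}, $g$ is learnable if and only if it is symmetric and satisfies the maximum principle. More precisely, let $n\ge K$.
\begin{enumerate}
\item[(i)] If both conditions hold, then $\Reg(T;\pi^{\mathrm{RUCB}})\le\sqrt{8KTL_n}+16K$ for all $T\le n$.
\item[(ii)] If both conditions hold, then SWA with $M=\lceil(n/K)^{2/3}\rceil$, which does not use $g$, has regret $O(K^{1/3}n^{2/3}\sqrt{L_n})$ for all $T\le n$.
\item[(iii)] If either condition fails, there is $c>0$ such that for every large $n$ there are curves $f$ on which every policy has $\max_{T\le n}\Reg(T;\pi)\ge cn$. This holds even if $f$ and $g$ are known and there is no noise.
\end{enumerate}
\textbf{Proof:} See Appendix~\ref{app:smooth}.
\end{theorem}

Part (iii) uses the fact that the horizon is unknown. Knowing it does not help if the $K$ arms form one category, with its own unknown curve, inside a larger problem; see Appendix~\ref{app:known}.

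\begin{example}
Let arms 1 and 2 be unrelated, and let arm 3 resemble each of them to degree $\alpha\in(0,1]$:
\[
g(u)=\mathbf 1-\begin{pmatrix}1&0&\alpha\\0&1&\alpha\\\alpha&\alpha&1\end{pmatrix}u .
\]
For $\alpha\le1/2$, an idle arm never drops more than the most played arm. For $\alpha>1/2$, playing arms 1 and 2 equally makes arm 3 drop the most. So $g$ is learnable exactly when $\alpha\le1/2$. The total reward is concave up to $\alpha=1/\sqrt2$, so concavity is not sufficient. Assumption~\ref{as:gs} is not necessary, since~\eqref{eq:ex} fails for $x=e_3$ and $y=e_1+e_2$.
\end{example}

\section{Related Work}\label{sec:related}
\textbf{Rotting Bandits} \citet{heidari} solved the noiseless problem with independent arms, and \citet{levine} introduced the noisy one. \citet{fewa,rawucb} obtained $\tilde O(\sqrt{KT})$ by charging only the last pulls of the over-pulled arms. We reuse this accounting in Theorem~\ref{thm:frontier}(i), where the maximum principle takes the place of independence. \citet{rawucb} also showed that mixing rested and restless decay forces linear regret.

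\medskip\noindent\textbf{Interacting arms} In the graph-triggered model of \citet{genalti}, an arm rots with the total number of pulls of itself and its neighbors. They analyze RAW-UCB on disjoint unions of cliques, a class that contains restless rotting bandits and hence has worst-case regret at least of order $T^{2/3}$. They also show that general graphs are not learnable. Their rewards depend on the order of pulls, so that class and Assumption~\ref{as:gs} are incomparable. \citet{sato} study linear interactions given by an unknown positive semi-definite matrix. Their model has no arbitrary individual curves, which is why the maximum principle does not arise there. \citet{malik} and \citet{clerici} let rewards depend on a bounded window of past pulls, whereas our pulls are never forgotten.

\medskip\noindent\textbf{Gross substitutes} The link between substitutes and greedy optimality is classical \citep{murota,leme}. \citet{oki} proved that the errors of the greedy algorithm add up. Combined with a sliding window, their theorem gives $\tilde O(K^{1/3}T^{2/3})$ in our model, the best bound we can derive from earlier work. Their own bandit problem is different: the learner may query any point of a fixed domain, as often as it likes. Our agent follows one irreversible path through a domain that grows with $T$, and sees each state at most once.

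\medskip\noindent\textbf{Techniques} Re-testing arms at several scales is used in non-stationary MAB \citep{adswitch}. The cancellation of reward differences along a flow between actions underlies internal regret algorithms \citep{hart,blum}. In CW the sequence of pulls is itself that flow. Lemma~\ref{lem:concave} below is a finite version of the theorem of \citet{ninomiya} that a symmetric kernel with the maximum principle is positive semi-definite.

\section{Discussion}\label{sec:disc}
Independence between arms is not needed for square-root regret in Rotting Bandits. It is enough that the arms are substitutes, even if nothing is known about how they interact. For smooth interactions and an unknown horizon, symmetry and the maximum principle mark the exact boundary of sublinear regret.

We leave two gaps. (i) For substitutes, the dependence on the number of arms lies between $K^{1/2}$ and $K^{3/2}$. (ii) For unknown interactions that are learnable but are not substitutes, we prove only the exponent $2/3$, and do not know whether $1/2$ is achievable.

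\newpage
\appendix

\section{Concentration}
Let $\chi_t\in\{0,1\}$ be determined before $r_t$ is observed. For $\theta>0$, the process $\exp\big(\sum_{t\le s}\chi_t(\theta\xi_t-\theta^2/2)\big)$ is a non-negative supermartingale. By Ville's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:ville}
\sum_{t\le s}\chi_t\Big(\xi_t-\frac\theta2\Big)\le\frac{\ln(1/\delta)}{\theta}\qquad\text{for all }s.
\end{equation}
The same holds for $-\xi_t$. We also use the standard bound $\E\max_{t\le T}|\xi_t|\le\sqrt{2\ln(2T)}$.

\section{Optimal Policy}\label{app:opt}
\subsection{Proof of Lemma~\ref{lem:hind}}
Let $y^0$ maximize $F$ subject to $|y|=T$. We construct $y^t\ge x(t)$ with $|y^t|=T$ and $F(y^t)\ge F(y^{t-1})-\ell_t$. This suffices, because necessarily $y^T=x(T)$.

Write $y=y^{t-1}$ and $i=i(t)$. If $y_i>x_i(t-1)$, take $y^t=y$. Otherwise $y_i=x_i(t-1)$. Let $b$ attain the minimum in $\ell_t$. Then $|b+e_i|\le|y|$ and $b_i+1>y_i$. By~\eqref{eq:ex} there is $j\ne i$ with $y_j>b_j$ and
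\[
F(b+e_i)+F(y)\le F(b+e_j)+F(y+e_i-e_j).
\]
Take $y^t=y+e_i-e_j$. Since $y_j>b_j\ge x_j(t)$, we have $y^t\ge x(t)$. Moreover, $F(y)-F(y^t)\le\mu_j(b)-\mu_i(b)\le\ell_t$. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}
Let $j\ne i$. Apply~\eqref{eq:ex} to the vectors $b+e_j$ and $x+e_i$ at coordinate $j$, where the first vector is larger. The only coordinate in which it can be smaller is $i$. Hence
\[
F(b+e_j)+F(x+e_i)\le F(b+e_i)+F(x+e_j),
\]
which is the claim. \qed

\section{Non-Parametric Case}
\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}
Let CW run for $T$ steps, and define $\ell_1,\dots,\ell_{T'}$ with respect to the horizon $T'$. By Lemma~\ref{lem:hind} it suffices to prove the stated bound for $\E\sum_{t\le T'}\ell_t$. If $\A$ is empty, this sum is at most $T<2w$ and we are done. Otherwise $a_{\min}=\min\A<2w/T$ and $1\le|\A|\le\log_2T$. Let $a_t$ be the size of $c_t$, with $a_t=0$ if $c_t$ does not exist.

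\medskip\noindent\underline{Observation 1:} Since $W_a\le T$, there are at most $2K^2Ta/w$ challenges of size $a$, and at most $K^2T$ challenges in total.

\medskip\noindent\underline{Observation 2:} The challenge $c_t$ is selected before $r_t$ is observed. At that moment the only pending update concerns $c_{t-1}$, which is a challenge against $i(t-1)\ne i(t)$. So all scores of challenges against $i(t)$ are up to date.

\medskip\noindent\textit{\textbf{Step 1:}} a closed challenge is false at some moment.

Apply~\eqref{eq:ville} twice for each challenge $c$, with $\theta=a/2$ for its size $a$ and $\delta=(2KT)^{-2}$. By the observations, there is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $c$ and all $s<T$,
\[
\sum_{t\le s:\,c_t=c}\Big(\xi_t-\frac a4\Big)\le\frac{4\ln(2KT)}a,\qquad
\sum_{t\le s:\,c_t=c}\Big(-\xi_{t+1}-\frac a4\Big)\le\frac{4\ln(2KT)}a .
\]
If $c_t=c=(i,j,a,I)$, the resulting increment of $Z_c$ equals
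\begin{multline*}
\big[\mu_i(x(t-1))-\mu_j(x(t-1))+a\big]+\big[\mu_j(x(t-1))-\mu_j(x(t))\big]\\
+\Big(\xi_t-\frac a4\Big)+\Big(-\xi_{t+1}-\frac a4\Big).
\end{multline*}
By Assumption~\ref{as:rot}, the second brackets sum to at most $1$ over any set of steps. If all the first brackets so far are non-positive, then on $\mathcal E$ we have $Z_c\le1+8\ln(2KT)/a\le L/a$, and $c$ is open. Thus on $\mathcal E$, if $c$ is closed at the start of step $t$, there is a step $s\in I$ with $s<t$ and
\begin{equation}\label{eq:false}
\mu_j(x(s-1))-\mu_i(x(s-1))<a .
\end{equation}

\medskip\noindent\textit{\textbf{Step 2:}} bound the hindsight gaps by the challenge sizes.

Assume $\mathcal E$, and fix an arm $i$ and a size $a\in\A$. Let $t\le T'$ be the last step with $i(t)=i$ and $a_t<a$, if there is one. At this step, all size-$a$ challenges against $i$ whose block contains $t$ are closed. So for every $j\ne i$, inequality~\eqref{eq:false} holds at some step $s_j$ with $t-W_a<s_j<t$. Set
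\[
b=x(t-1)-(W_a-1)e_i .
\]
If $b_i<0$, arm $i$ has fewer than $W_a$ pulls up to and including step $t$. Otherwise $b\in\N^K$, $|b|=t-W_a\le|x(s_j-1)|$, and $b_k\ge x_k(s_j-1)$ for all $k\ne i$. Lemma~\ref{lem:comp} gives $\mu_j(b)-\mu_i(b)<a$ for every $j\ne i$, so $\Delta_i(b)<a$.

A pull of $i$ at a step $t'\le t$ satisfies $x(t'-1)\le b$ unless it is among the last $W_a-1$ such pulls. As $|b|<T'$, every pull with $x(t'-1)\le b$ has $\ell_{t'}<a$. So in both cases, at most $W_a$ pulls of $i$ up to step $t$ have hindsight gap above $a$.

Every pull of $i$ at a step $t'\in(t,T']$ has $a_{t'}\ge a$. If $t$ does not exist, this is true of all pulls of $i$ up to step $T'$. Summing over the arms,
\[
\#\{t\le T':\ell_t>a\}\le KW_a+\#\{t\le T:a_t\ge a\}.
\]
Each $\ell\in[0,1]$ satisfies $\ell\le a_{\min}+\sum_{a\in\A}a\,\mathbf 1\{\ell>a\}$. Also $\sum_{a\in\A:\,a\le a_t}a\le2a_t$ and $aW_a=w$. Therefore, on $\mathcal E$,
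\begin{equation}\label{eq:step2}
\sum_{t\le T'}\ell_t\le2w+|\A|Kw+2\sum_{t\le T}a_t .
\end{equation}

\medskip\noindent\textit{\textbf{Step 3:}} bound the challenge sizes.

This step does not assume $\mathcal E$. The final scores satisfy
\[
\sum_cZ_c=\sum_{t<T:\,a_t>0}\Big(r_t-r_{t+1}+\frac{a_t}2\Big)
=r_1-r_T-\sum_{t<T:\,a_t=0}(r_t-r_{t+1})+\frac12\sum_{t<T}a_t .
\]
When $a_t=0$, the same arm is pulled at steps $t$ and $t+1$. By Observation~2, the noise in the sum over these steps has mean zero. What remains of that sum consists of one-step drops of expected rewards, which total at most $1$ per arm. Since $\E[r_T-r_1]\le1$ and $a_T\le1$,
\[
\E\sum_{t\le T}a_t\le2\sum_c\E Z_c+2K+3 .
\]
A challenge is open just before its last update, so $Z_c\le L/a+\frac54+2\max_t|\xi_t|$. As $\frac54+2\sqrt{2\ln(2T)}\le L$, we get $\E Z_c\le2L/a$. By Observation~1 and $w^2\ge KTL$,
\[
\sum_c\E Z_c\le\sum_{a\in\A}\frac{2K^2Ta}{w}\cdot\frac{2L}a\le4|\A|Kw .
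\]

\medskip\noindent\textit{\textbf{Step 4:}} bound the regret.

The complement of $\mathcal E$ contributes at most $1$ to $\E\sum_t\ell_t$. Combining~\eqref{eq:step2} with Step~3, and using $K\ge2$ and $w\ge9$,
\[
\E\sum_{t\le T'}\ell_t\le2w+17|\A|Kw+4K+7\le19Kw\log_2T .
\]
Finally, $\sqrt{KTL}\ge8.6$ gives $w\le3.36\sqrt{KT\ln(2KT)}$, and $19\cdot3.36<64$. \qed

\subsection{Proof of Corollary~\ref{cor:any}}\label{app:any}
A copy of CW started at state $x^0$ faces the instance $F(x^0+\cdot)-F(x^0)$, which satisfies both assumptions. Its hindsight gaps, taken with respect to the number of steps it actually performs, are at least those of the whole run, because the minimum is over fewer states. Appendix~\ref{app:main} bounds their expected sum. Every copy that starts by step $T$ has input $2^k\le2T$, and the sum of $2^{k/2}$ over these copies is at most $4.83\sqrt T$. Add the bounds and apply Lemma~\ref{lem:hind} to the whole run. \qed

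\section{Smooth Case}\label{app:smooth}
\subsection{Consequences of the two conditions}
If $g$ is symmetric, then $g=\nabla G$ on the convex set $\Sigma$, with $G(0)=0$. For real $x\in n\Sigma$ we then define
\[
F(x)=\sum_k\int_0^{x_k}f_k(\lfloor s\rfloor)\,ds+nG(x/n).
\]
At integer states, $\mu_i(x)$ exceeds $F(x+e_i)-F(x)$ by an amount in $[0,1/n]$. So the total expected reward of a sequence of $T\le n$ pulls ending at $x$ lies in $[F(x),F(x)+1]$. Its regret is therefore within $1$ of $\max_{y\in\N^K,|y|=T}F(y)-F(x)$.

In the rest of this subsection, and in the next two, both conditions hold.

\begin{lemma}\label{lem:concave}
$G$ is concave.
\end{lemma}
\begin{proof}
Fix an interior point $u$ and let $H=-\nabla^2G(u)$, a symmetric matrix with non-negative entries. For a non-zero vector $z\ge0$, apply the maximum principle to $u$ and $u+sz$, and let $s\downarrow0$. This shows that $\max_k(Hz)_k$ is attained on the support of $z$. Hence for $\beta>0$, \textit{every} maximizing coordinate of $(H+\beta I)z$ lies in the support of $z$.

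Suppose that $Hz=-\beta z$ for some $\beta>0$ and $z\ne0$, and split $z=z^+-z^-$ into its positive and negative parts. Then $(H+\beta I)z^+=(H+\beta I)z^-$. Since $H$ has non-negative entries, both parts are non-zero. A maximizing coordinate of this common vector lies in both supports, which are disjoint. This is a contradiction, so $H$ is positive semi-definite.
\end{proof}

Consequently, for all $x,y\in n\Sigma$ with $|x|=|y|$ and every real $\lambda$,
\begin{equation}\label{eq:lin}
F(y)-F(x)\le\sum_k\int_{x_k}^{y_k}\big(f_k(\lfloor s\rfloor)+g_k(x/n)-\lambda\big)\,ds ,
\end{equation}
where the integrals are signed. The next lemma says that along a greedy path, the interaction lowers no arm faster than the top index falls.

\begin{lemma}\label{lem:level}
Let $u^0,\dots,u^N\in\Sigma$, and let $U^s_k$ be numbers that are non-increasing in $s$. Put $\lambda_s=\max_k\big(U_k^s+g_k(u^s)\big)$. Suppose that for each $s<N$ we have $u^{s+1}=u^s+\eta e_k$, where $\eta>0$ and $k$ attains this maximum. Then for all $k$ and $s$,
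\[
\lambda_N-g_k(u^N)\le\lambda_s-g_k(u^s)+K\eta .
\]
If coordinate $k$ is the one moved at step $s$, the right side equals $U_k^s+K\eta$.
\end{lemma}
\begin{proof}
We show by induction on $q$ that if $q$ distinct coordinates move from step $s$ onward, then
\[
\max_k\big(g_k(u^s)-g_k(u^N)\big)\le\lambda_s-\lambda_N+q\eta .
\]
If $q=0$ then $s=N$, and there is nothing to prove. Otherwise, by the maximum principle, the maximum is attained at a coordinate $j$ that moves. Let $s'\ge s$ be its last move. Then
\[
g_j(u^s)-g_j(u^{s'})\le(\lambda_s-U_j^s)-(\lambda_{s'}-U_j^{s'})\le\lambda_s-\lambda_{s'} .
\]
Step $s'$ lowers $g_j$ by at most $\eta$. At most $q-1$ coordinates move afterwards, so the remaining drop is at most $\lambda_{s'+1}-\lambda_N+(q-1)\eta$. Add the three bounds and use $\lambda_{s'+1}\le\lambda_{s'}$.
\end{proof}

Let $\mathcal E'$ be the event that, during the first $n$ steps, for every $h$, the average noise of any $h$ consecutive pulls of one arm is at most $\sqrt{2L_n/h}$ in absolute value. There are at most $Kn^2$ such windows. By~\eqref{eq:ville} with $\theta=\sqrt{2L_n/h}$ and $\delta=e^{-L_n}$, the event $\mathcal E'$ fails with probability at most $1/n$. Expected rewards lie in $[0,10]$, so its failure adds at most $10$ to the regret.

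\subsection{Proof of Thm.~\ref{thm:frontier}(i)}
Assume $\mathcal E'$, so that $U_k(m)\ge f_k(m)$ throughout the run. Lemma~\ref{lem:level} applies to $u^s=x(s)/n$ and $U_k^s=U_k(x_k(s))$, with $N=T$ and $\eta=1/n$. Let $x=x(T)$, let $y\in\N^K$ have $|y|=T$, and use~\eqref{eq:lin} with $\lambda=\lambda_T$.

If $y_k\ge x_k$, the $k$th term is non-positive, because $f_k(x_k)+g_k(x/n)\le\lambda_T$. If $h_k=x_k-y_k>0$, apply Lemma~\ref{lem:level} at the last pull of arm $k$. It gives $\lambda_T-g_k(x/n)\le U_k(x_k-1)+K/n$. So the $k$th term is at most
\[
\sum_{s=y_k}^{x_k-1}\big(U_k(x_k-1)-f_k(s)\big)+\frac{Kh_k}n\le2\sqrt{2L_nh_k}+9+\frac{Kh_k}n .
\]
Here we bounded the last summand by $9$, and the others by using the window of pulls $y_k+1,\dots,x_k-1$ in the definition of $U_k$. Since $\sum_kh_k\le T\le n$, the Cauchy--Schwarz inequality gives $F(y)-F(x)\le\sqrt{8KTL_n}+10K$. Passing from $F$ to the regret adds $1$, and the failure of $\mathcal E'$ adds $10$. As $11\le6K$, the bound follows. \qed

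\subsection{Proof of Thm.~\ref{thm:frontier}(ii)}
\textit{\textbf{Step 1:}} bound the regret by the gaps.

Let $V(x)=\max\{F(z):z\in\mathbb R^K,\ z\ge x,\ |z|=T\}$. We claim that for every $x\in\N^K$ with $|x|\le T$ and $x_i\ge1$,
\begin{equation}\label{eq:V}
V(x-e_i)\le V(x)+\Delta_i(x).
\end{equation}
Fix an integer $Q\ge1$ and put $\eta=1/(Qn)$. Starting from $y^0=x$, repeatedly add $1/Q$ to a coordinate that maximizes $f_k(\lfloor y^s_k\rfloor)+g_k(y^s/n)$, until reaching a point $y=y^N$ with $|y|=T$. Lemma~\ref{lem:level} applies with $u^s=y^s/n$ and $U_k^s=f_k(\lfloor y_k^s\rfloor)$.

Let $z\ge x-e_i$ have $|z|=T$, and bound $F(z)-F(y)$ by~\eqref{eq:lin} with $\lambda=\lambda_N$. Terms with $z_k\ge y_k$ are non-positive. A term with $z_k<y_k$ equals
\[
\int_{z_k}^{y_k}\big(\lambda_N-g_k(y/n)-f_k(\lfloor s\rfloor)\big)\,ds .
\]
If coordinate $k$ moved, the lemma at its last move gives $\lambda_N-g_k(y/n)\le f_k(\lfloor y_k-1/Q\rfloor)+K\eta$. Since $y_k$ is a multiple of $1/Q$, the integrand is at most $K\eta$ for $s<y_k$. If $k$ did not move, then $k=i$ and the interval has length at most $1$. In this case the lemma at step $0$ bounds the integrand by $\Delta_i(x)+K\eta$.

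Hence $F(z)\le F(y)+\Delta_i(x)+K\eta T\le V(x)+\Delta_i(x)+K/Q$. Letting $Q\to\infty$ proves~\eqref{eq:V}. Summing~\eqref{eq:V} along any sequence of pulls shows that its regret is at most $1+\sum_{t\le T}\Delta_{i(t)}(x(t))$.

\medskip\noindent\textit{\textbf{Step 2:}} bound the gaps.

Assume $\mathcal E'$ and let $q=\sqrt{2L_n/M}$. The first $KM$ steps contribute at most $10KM$. At a later step $t$ with $i(t)=i$, let $t^-$ be the step of the oldest pull in the window of $i$. The window average of any arm $k$ is at least $\mu_k(x(t))-q$, and that of $i$ is at most $\mu_i(x(t^--1))+q$. Since $i$ has the highest average,
\[
\Delta_i(x(t))\le2q+\mu_i(x(t^--1))-\mu_i(x(t)).
\]
Each step lies in at most $M+1$ of the intervals $[t^-,t]$ of arm $i$, and $\mu_i$ drops by at most $10$ in total. The gaps therefore sum to at most $10KM+2qn+10K(M+1)=O(K^{1/3}n^{2/3}\sqrt{L_n})$. \qed

\subsection{Proof of Thm.~\ref{thm:frontier}(iii)}
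We construct $f$ and at most three horizons such that every fixed sequence of pulls has regret $\Omega(n)$ at one of them. The regret of a sequence is non-negative, so taking expectations proves the claim for all policies. Throughout, $n$ is large, and $f_k(s)=0$ wherever it is not specified.

\medskip\noindent\underline{\textit{Case 1}:} $g$ is not symmetric.

By continuity, $\partial_jg_i(u)>\partial_ig_j(u)$ for some $i\ne j$ and some interior point $u$. Fix a small $\delta>0$, and let $z=\lfloor nu\rfloor$ and $m=\lfloor\delta n\rfloor$. From state $z$, compare two ideal sequences: $m$ pulls of $i$ followed by $m$ pulls of $j$, and the reverse order. By Green's theorem, the $g$-terms of the second exceed those of the first by $n\iint(\partial_jg_i-\partial_ig_j)+O(1)$, where the integral is over a square of side $m/n$ at $z/n$. For small $\delta$ this is at least $\gamma n$, with $\gamma>0$ independent of $n$.

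We choose curves that force the worse order. Let $f_k=9$ on $[0,z_k)$ for every $k$, let $f_i=6$ on $[z_i,z_i+m)$, and let $f_j=3$ on $[z_j,z_j+m)$. The \textit{targets} are $z$, $z+me_i$ and $z+me_i+me_j$, and the horizons $T_1<T_2<T_3$ are their sizes. Fix a sequence of pulls, and let $R$ be the largest of its three regrets.

At one of these horizons, replace a pull of an arm that is above its target by a pull of an arm that is below its target. The $f$-terms gain at least $3$. The $g$-terms lose at most $2$, namely $1$ at the replaced step and $1/n$ at each later step. Repeating this shows that at each horizon the state is within $\ell_1$-distance $2R$ of the target. So all but $2R$ of the pulls in $(T_1,T_2]$ are of arm $i$, and all but $2R$ of those in $(T_2,T_3]$ are of arm $j$.

Now swap these two segments. The $f$-terms up to $T_3$ are unchanged. Both before and after the swap, the steps in $(T_1,T_3]$ differ from the corresponding ideal sequence in at most $4R$ pulls, and their states stay within $\ell_1$-distance $10R$ of the ideal ones. Their $g$-terms are thus within $14R$ of the ideal values. The swap gains at least $\gamma n-28R$, and it cannot gain more than $R$. Hence $R\ge\gamma n/29$.

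\medskip\noindent\underline{\textit{Case 2}:} $g$ is symmetric and the maximum principle fails.

Take a violating pair $u\le v$. Let $S=\{k:v_k>u_k\}$ and $d=g(u)-g(v)$. There is $i\notin S$ with
\[
\varepsilon:=\tfrac12\Big(d_i-\max_{k\in S}d_k\Big)\in\big(0,\tfrac12\big].
\]
Let $\delta=\min\{\varepsilon/12,|v-u|/2\}$, $m=\lfloor\delta n\rfloor$, $z=\lfloor nu\rfloor$ and $z'=\lfloor nv\rfloor$. Define
\begin{align*}
f_k&=9&&\text{on }[0,z_k),\text{ for all }k,\\
f_k&=5-g_k(v)&&\text{on }[z_k,z'_k),\text{ for }k\in S,\\
f_i&=5-g_i(v)-\varepsilon&&\text{on }[z_i,z_i+m).
\end{align*}
The horizons are $T_1=|z|+m$ and $T_2=|z'|$, and they satisfy $T_1\le T_2\le n$. Let $\mathcal B$ be the box $\{x:z\le x\le z'+me_i\}$.

An integer state $x$ of size $T_1$ or $T_2$ can be moved into $\mathcal B$ by unit transfers between coordinates. First fill the coordinates below $z$ from those above $z$. Then move any excess over $z'+me_i$ to coordinates below that bound. The intermediate values of $f$ lie in $[3.5,5]$, and a transfer changes $nG(x/n)$ by at most $1$, so each transfer raises $F$ by at least $1$. The resulting $\tilde x\in\mathcal B$ has $F(\tilde x)\ge F(x)+|\tilde x_i-x_i|$.

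Within $\mathcal B$, moving mass from a coordinate $k\in S$ to $i$ changes $F$ at the rate
\[
\big(g_i(x/n)-g_i(v)\big)-\big(g_k(x/n)-g_k(v)\big)-\varepsilon .
\]
This expression is at least $\varepsilon$ at $x/n=u$, equals $-\varepsilon$ at $x/n=v$, and is $2$-Lipschitz in $x/n$ for the $\ell_1$ norm. Points of $\mathcal B$ of size $T_1$ have $x/n$ within $3\delta$ of $u$, and those of size $T_2$ have $x/n$ within $3\delta$ of $v$. So the rate is at least $\varepsilon/2$ on the first set and at most $-\varepsilon/2$ on the second.

Compare $\tilde x$ with $z+me_i$ at horizon $T_1$, and with $z'$ at horizon $T_2$. Since $z'_i=z_i$ and $\varepsilon/2\le1$, the regrets $R_1,R_2$ of any sequence satisfy
\[
R_1\ge\frac\varepsilon2\big(z_i+m-x_i(T_1)\big)-1,\qquad
R_2\ge\frac\varepsilon2\big(x_i(T_2)-z_i\big)-1 .
\]
Pulls cannot be undone, so $x_i(T_2)\ge x_i(T_1)$. Hence $R_1+R_2\ge\varepsilon m/2-2=\Omega(n)$. \qed

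\subsection{Known horizons}\label{app:known}
Take the noiseless instance from part (iii). Add an arm $0$ with constant reward $10$ that affects no other arm. Give the arms in $[K]$ a shared bonus of $20$ on their first $T$ pulls in total, where $T\le n$ is unknown. The horizon $n$ is known.

Given a policy $\pi$, let $\pi'$ be the sequence of its pulls in $[K]$ when $T=n$, completed arbitrarily. For any other $T$, the policy behaves in the same way until it has made $T$ pulls in $[K]$. It therefore earns at most $J(T;\pi')+20T+10(n-T)$. The best sequence earns $\max_{\tilde\pi}J(T;\tilde\pi)+20T+10(n-T)$. So the regret of $\pi$ at the known horizon is at least $\Reg(T;\pi')$, which is at least $cn$ for some $T$.

\section{RAW-UCB on Example~\ref{ex:tax}}\label{app:raw}
After pulling each arm once, RAW-UCB pulls an arm with the largest index. The index is the minimum over $h'$ of the average of the arm's last $h'$ rewards plus $\beta_t/\sqrt{h'}$. With the tuning of \citet{rawucb} for $1$-sub-Gaussian noise, $1\le\beta_t\le\beta$ for an integer $\beta=O(\sqrt{\ln T})$.

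Let $T$ be a large cube, $h=T^{2/3}$ and $\Delta=T^{-1/3}$. Take $\mu_1(x)=1-\min\{|x|,T\}/(2T)$, $\mu_2=\mu_1-\Delta$ and $\xi_t=0$. Each pull of arm 2 adds $\Delta$ to the regret. Put $N=32\beta h$ and $p=h/(32\beta^2)$.

Suppose that arm 2 was pulled fewer than $p$ times in the last $N$ steps. The last $h$ pulls of arm 1 then lie within the last $2h$ steps, so its index is at most $\mu_1+2\beta\Delta$. For arm 2, a window of length at most $2p$ has a bonus of at least $4\beta\Delta$. In a longer window at least half of the rewards are more than $N$ steps old, so their average is at least $\mu_2+8\beta\Delta$. The index of arm 2 is thus at least $\mu_1+3\beta\Delta$, and arm 2 is pulled.

It follows that every $2N$ consecutive steps contain at least $p$ pulls of arm 2. The regret is at least $\Delta p\lfloor T/(2N)\rfloor=\Omega(T^{2/3}/\ln^{3/2}T)$.

\end{document}
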